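# Optimal investments for ambiguity-averse preferences when some priors have infinite value

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study optimal investment in an arbitrage-free semimartingale market. Preferences are given by a utility function on the half-line and a convex risk measure that is sensitive and continuous from below. The existence and duality theorem of Schied (2007) requires a finite dual value function under every equivalent prior. We prove it under a weaker condition, which admits priors with infinite value. This condition is equivalent to upper semicontinuity of the robust utility in probability. It is also necessary and sufficient for solvability that persists when one well-behaved prior and one budget constraint are added. For submodular risk measures, and for bounded Brownian drift ambiguity with bounded penalty, it is equivalent to finiteness of the robust dual value function. The criterion of Kramkov and Schachermayer thus extends to these preferences, although it fails in general. For drift penalties of quadratic growth no finiteness condition is needed.

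**Key words:** Model uncertainty, convex risk measures, optimal investments, duality theory, submodularity, drift ambiguity

## 1 Introduction

An investor who maximizes expected utility has to commit to one probabilistic model of the market. Gilboa and Schmeidler [8] and, more generally, Maccheroni, Marinacci and Rustichini [17] axiomatized the preferences of an investor who is unwilling to do so. Such an investor evaluates payoffs by a functional

$$X\longmapsto \inf_{Q\in\mathcal Q}\big(E_Q[U(X)]+\gamma(Q)\big), \tag{1}$$

where $U$ is a utility function, $\mathcal Q$ is a set of priors, and $\gamma$ penalizes implausible priors.

For a single prior, Kramkov and Schachermayer [15, 16] found the exact hypothesis under which the full duality theory of optimal investment holds: the dual value function must be finite. The robust theory was developed by Quenez [18] and Schied and Wu [20] for $\gamma=0$, and by Schied [19] for general penalties. To obtain optimal strategies and saddlepoints, [19, Theorem 2.6] imposes the classical hypothesis on each prior separately:

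$$v_Q(y)<\infty\quad\text{for all }y>0\text{ and all }Q\in\mathcal Q\text{ equivalent to the reference measure.} \tag{2}$$

Here $v_Q$ is the dual value function of the model $Q$.

Later work relaxed other assumptions but kept this one in some form. Källblad [14] assumes it for quasiconcave preferences. The hypotheses of Backhoff Veraguas and Fontbona [2], who dispense with compactness, imply it. In a nondominated setting, Bartl, Kupper and Neufeld [3] assume uniform integrability of the positive part of the utility under each prior. Hernández-Hernández and Pérez-Hernández [9] look for penalties large enough to enforce (2). In Itô models one can use backward equations instead [11, 13], and some special penalties allow a reduction to ordinary expected utility [19, Examples 3.3 and 3.8].

Condition (2) is restrictive. It fails already in the Black–Scholes model with $U(x)=\sqrt x$ and an entropic penalty. One might hope to ignore the offending priors, since a model with infinite value cannot be the worst case, and to ask only that the *robust* dual value function $v$ be finite. Examples 3.3 and 3.4 show that this is not enough.

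Our aim is to find out what is needed, within the setting of [19]. We replace (2) by the requirement that, for each $y>0$, the priors with $v_Q(y)<\infty$ suffice to represent (1). This yields all conclusions of [19, Theorems 2.4 and 2.6] without any other finiteness assumption. It is also the weakest condition under which the problem stays solvable when one well-behaved prior and one budget constraint are added. The key is an exact formula for the robust utility that can be gained on events of vanishing probability.

We then show that the new condition is equivalent to the finiteness of $v$ for two classes of preferences. The first comes from submodular risk measures and contains Choquet expected utility with a convex capacity [21] as well as divergence penalties. The second is bounded drift ambiguity with a bounded penalty, which contains the $\kappa$-ignorance of Chen and Epstein [4]. For both classes we thus obtain a necessary and sufficient condition in exactly the sense of [16]. For drift penalties of quadratic growth, the new condition always holds.

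Finally, duality determines the optimal wealth only on the support of the worst-case measure. Under the new condition we recover an optimal wealth on the whole space, as a limit computed from dual solutions.

Section 2 contains the statements. Section 3 gives examples and shows the limits of the results. All proofs are in Section 4.

## 2 Statement of main results

The utility function $U:(0,\infty)\to\mathbb R$ is strictly increasing, strictly concave and continuously differentiable, with $U'(0+)=\infty$ and $U'(\infty-)=0$. We put $V(y):=\sup_{x>0}(U(x)-xy)$ for $y\ge0$ and $I:=-V'$.

Discounted prices form a $d$-dimensional semimartingale $S$ on $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},\mathbb P)$. The filtration satisfies the usual conditions, and $\mathcal F=\mathcal F_T$. Let $\mathcal X(x)$ be the set of nonnegative processes $X=X_0+\int H\,dS$ with constant $X_0\le x$. We assume that there is a measure $P^*\sim\mathbb P$ under which all these processes are local martingales. We write $Z^Q:=dQ/d\mathbb P$ and $D:=Z^{P^*}$. The affordable payoffs are

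$$\mathcal C(x):=\{g\in L^0_+\mid g\le X_T\text{ for some }X\in\mathcal X(x)\},\qquad \mathcal C:=\bigcup_{x>0}\mathcal C(x),$$

and $\mathcal C_*$ consists of those $g\in\mathcal C$ that are bounded away from zero. The market is *complete* if $\mathcal C(x)=\{g\ge0\mid \mathbb E[Dg]\le x\}$.

Ambiguity is described by a convex risk measure

$$\rho(F)=\sup_{Q\ll\mathbb P}\big(E_Q[-F]-\gamma(Q)\big),\qquad F\in L^\infty,$$

with $\rho(0)=0$ and minimal penalty function $\gamma(Q)=\sup_{F\in L^\infty}(E_Q[-F]-\rho(F))$. The following assumption from [19] is in force throughout.

**Assumption 2.1** *The risk measure $\rho$ is continuous from below. It is sensitive, that is, $\rho(F)>0$ for all nonzero $F\in L^\infty$ with $F\le0$.*

Let $\mathcal Q:=\{Q\ll\mathbb P\mid\gamma(Q)<\infty\}$ and $\mathcal Q_e:=\{Q\in\mathcal Q\mid Q\sim\mathbb P\}$. The robust utility and the value functions are

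$$\mathcal U(g):=\inf_{Q\in\mathcal Q}\big(E_Q[U(g)]+\gamma(Q)\big),\qquad u(x):=\sup_{g\in\mathcal C(x)}\mathcal U(g),\qquad u_Q(x):=\sup_{g\in\mathcal C(x)}E_Q[U(g)].$$

**Remark 2.2** We define expected utility by

$$E_Q[U(g)]:=\lim_{\delta\downarrow0}E_Q[U(g+\delta)],\qquad\text{so that}\qquad \mathcal U(g)=\inf_{\delta>0}\mathcal U(g+\delta). \tag{3}$$

This is the usual expectation whenever the latter exists. If $U^+(g)$ and $U^-(g)$ both have infinite expectation, the value is $+\infty$ as in [14], whereas [19] uses $-\infty$. This case does not occur if $U$ is bounded on one side, or if (2) holds.

The convention never affects $u$ and $u_Q$. Indeed, the suprema over $\mathcal C(x)\cap\mathcal C_*$ are concave in $x$ and dominate $U$, so they are continuous or identically $+\infty$. Since $g+\delta\in\mathcal C(x+\delta)\cap\mathcal C_*$ for $g\in\mathcal C(x)$, they equal the suprema over $\mathcal C(x)$ under either convention.

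For $Q\ll\mathbb P$, let $\mathcal Y_Q(y)$ be the set of nonnegative processes $Y$ with $Y_0=y$ such that $XY$ is a $Q$-supermartingale for all $X\in\mathcal X(1)$. The dual value functions are

$$v_Q(y):=\inf_{Y\in\mathcal Y_Q(y)}E_Q[V(Y_T)],\qquad v(y):=\inf_{Q\in\mathcal Q}\big(v_Q(y)+\gamma(Q)\big).$$

If $v(y)<\infty$, a pair $(Q,Y)$ attaining both infima is a *dual solution at level $y$*. We will use the following result.

**Theorem 2.3 (Schied [19, Theorem 2.4])** *Suppose that $u_{Q_0}$ is finite for some $Q_0\in\mathcal Q_e$, and that $v(y)<\infty$ implies $v_{Q_1}(y)<\infty$ for some $Q_1\in\mathcal Q_e$. Then $u=\inf_{Q\in\mathcal Q}(u_Q+\gamma(Q))$ is finite, $u'(0+)=\infty$, $v'(\infty-)=0$, and*

$$u(x)=\inf_{y>0}\big(v(y)+xy\big),\qquad v(y)=\sup_{x>0}\big(u(x)-xy\big). \tag{4}$$

*If $v(y)<\infty$, there is a dual solution $(\widehat Q,\widehat Y)$ at level $y$ that is maximal: every other solution $(Q,Y)$ satisfies $Q\ll\widehat Q$ and $Y_T=\widehat Y_T$ $Q$-a.s.*

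Our substitute for (2) is the following representation property:

$$\mathcal U(g)=\inf\big\{E_Q[U(g)]+\gamma(Q)\;\big|\;Q\in\mathcal Q,\ v_Q(y)<\infty\big\}\qquad\text{for all }g\in\mathcal C\text{ and }y>0. \tag{R}$$

By (3), it is enough to check (R) for $g\in\mathcal C_*$. Every prior is dominated by twice an element of $\mathcal Q_e$. Hence (2) extends to all of $\mathcal Q$ by Lemma 4.2 below, and so (2) implies (R).

**Theorem 2.4** *Suppose that* (R) *holds. Then the hypotheses of Theorem 2.3 are satisfied. The functions $u$ and $v$ are finite, $u$ is strictly concave, $v$ is continuously differentiable, and*

$$u'(\infty-)=0,\qquad v'(0+)=-\infty.$$

*For each $x>0$ there is an optimal strategy, that is, some $\widehat X\in\mathcal X(x)$ with $\mathcal U(\widehat X_T)=u(x)$. If $v'(y)=-x$ and $(\widehat Q,\widehat Y)$ is a dual solution at level $y$, then every optimal strategy satisfies*

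$$\widehat X_T=I(\widehat Y_T)\qquad\widehat Q\text{-a.s.} \tag{5}$$

*and forms a saddlepoint with $\widehat Q$:*

$$u(x)=E_{\widehat Q}[U(\widehat X_T)]+\gamma(\widehat Q)=u_{\widehat Q}(x)+\gamma(\widehat Q).$$

*Moreover, $\widehat X\widehat Y\widehat Z$ is a $\mathbb P$-martingale, where $\widehat Z$ is the density process of $\widehat Q$.*

We do not claim that (R) follows from the existence of an optimizer in one given problem. The next result states in which sense it is necessary for general $\rho$. Part (c) concerns an investor who takes one more prior into account and faces one more budget constraint.

**Theorem 2.5** *The following are equivalent.*

(a) *Condition* (R) *holds.*

(b) *For each $x>0$, $\mathcal U$ is upper semicontinuous on $\mathcal C(x)$ with respect to convergence in probability.*

(c) *For all $x>0$, $\xi\in L^0_+$, $c\in\mathbb R$, and every probability measure $R\sim\mathbb P$ with $v_R$ finite on $(0,\infty)$, the functional*
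$$g\longmapsto\mathcal U(g)\wedge\big(E_R[U(g)]+c\big)$$
*attains its supremum on $\{g\in\mathcal C(x)\mid\mathbb E[\xi g]\le1\}$.*

*If the market is complete and $U(x)=x^p$ with $0<p<1$, the equivalence remains true when* (c) *is restricted to $\xi=0$.*

Behind this theorem is a formula that holds without any finiteness assumption. For $Q\ll\mathbb P$ put

$$\theta(Q):=\inf\{y>0\mid v_Q(y)<\infty\}\in[0,\infty].$$

**Proposition 2.6** *For $g\in\mathcal C_*$ and $r>0$,*

$$\sup_{(z_n)}\ \limsup_{n\uparrow\infty}\,\mathcal U(g+z_n)=\inf_{Q\in\mathcal Q}\big(E_Q[U(g)]+\gamma(Q)+r\,\theta(Q)\big), \tag{6}$$

*where the supremum is over all sequences in $\mathcal C(r)$ that tend to zero in probability. It is enough to use sequences with $\mathbb P[z_n>0]\to0$.*

We now turn to preferences for which (R) can be decided explicitly. The risk measure $\rho$ is *submodular* if

$$\rho(F\vee G)+\rho(F\wedge G)\le\rho(F)+\rho(G),\qquad F,G\in L^\infty.$$

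We call $\gamma$ a *drift penalty* if the filtration is generated by a Brownian motion $W$ of any finite dimension and

$$\gamma(Q)=E_Q\Big[\int_0^Tk_t(\eta^Q_t)\,dt\Big].$$

Here $\eta^Q$ is the predictable process for which $W^Q:=W-\int\eta^Q\,dt$ is a $Q$-Brownian motion. The function $k_t(\omega,\eta)\in[0,\infty]$ is measurable for the product of the predictable and Borel $\sigma$-fields, and it is convex and lower semicontinuous in $\eta$. Assumption 2.1 holds, for instance, if $k$ depends only on $\eta$, vanishes at zero and grows at least quadratically; see [10, Lemma 4.1] and [19, Example 3.4]. We impose no further condition on $S$.

**Theorem 2.7** (a) *Suppose that one of the following holds.*

- (i) *$\rho$ is submodular.*
- (ii) *$\gamma$ is a drift penalty, and there is a constant $\kappa$ such that $k_t(\eta)<\infty$ implies $|\eta|\le\kappa$ and $k_t(\eta)\le\kappa$.*

*Then* (R)*, the conclusions of Theorem 2.4, and the condition*

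$$v(y)<\infty\qquad\text{for all }y>0 \tag{7}$$

*are equivalent. They hold if and only if $u(x)/x\to0$ as $x\uparrow\infty$. In particular, they hold if $u$ is finite and $AE(U):=\limsup_{x\uparrow\infty}xU'(x)/U(x)<1$.*

(b) *Suppose that $\gamma$ is a drift penalty with $\kappa^{-1}|\eta|^2-\kappa\le k_t(\eta)\le\kappa(1+|\eta|^2)$ for some $\kappa>0$. Then* (R) *holds.*

For law-invariant preferences on an atomless space, it suffices to check the reference model. We say that $\rho$ *respects the concave order* if $\rho(G)\le\rho(F)$ whenever $\mathbb E[\phi(G)]\ge\mathbb E[\phi(F)]$ for all concave $\phi$. This is true for every law-invariant $\rho$ on an atomless space [7, Section 4.5], and for shortfall risk on any space.

**Proposition 2.8** *If $\rho$ respects the concave order and $v_{\mathbb P}(y)<\infty$ for all $y>0$, then* (R) *holds.*

Formula (5) says nothing outside the support of $\widehat Q$. In [19, Corollary 2.7] it is proposed to fill the gap with any cheapest superhedge of $I(\widehat Y_T)\mathrm I_{\{\widehat Z_T>0\}}$. Example 3.5 shows that such a strategy need not be optimal, so we give a different construction.

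Under (R), Theorem 2.4 provides $Q_0\in\mathcal Q_e$ with $u_{Q_0}$ finite. Fix $R\sim\mathbb P$ whose density is at most a constant multiple of $D\wedge Z^{Q_0}$, and let

$$\rho_\varepsilon(F):=(1-\varepsilon)\rho(F)+\varepsilon E_R[-F],\qquad0<\varepsilon<1.$$

**Theorem 2.9** *Suppose that* (R) *holds, and let $x>0$. Among the optimal terminal wealths there is a $\mathbb P$-a.s. unique one, $X^*_T$, with the largest expected utility under $R$. Each $\rho_\varepsilon$ satisfies Assumption 2.1 and* (R)*. Let $v_\varepsilon$ be its dual value function, and let $(Q^\varepsilon,Y^\varepsilon)$ be a dual solution for $\rho_\varepsilon$ at a level $y_\varepsilon$ with $v_\varepsilon'(y_\varepsilon)=-x$. Then $Q^\varepsilon\sim\mathbb P$ and*

$$I(Y^\varepsilon_T)\longrightarrow X^*_T\qquad\text{in }\mathbb P\text{-probability as }\varepsilon\downarrow0.$$

Selection by a vanishing perturbation is a classical device [1]. The use of a second criterion to choose among robust optimizers appears in [12].

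## 3 Examples and counterexamples

The first two examples show what Theorem 2.7 adds to the results based on (2). The next two show that (7) alone does not imply existence. The last one concerns superhedging.

**Example 3.1 (Submodular risk measures)** Suppose that $-\rho$ is the Choquet integral with respect to a convex capacity $\nu$, so that $-\rho(F)=\int_0^\infty\nu(F>t)\,dt$ for $F\ge0$. Integrating the inequality $\nu(A\cup B)+\nu(A\cap B)\ge\nu(A)+\nu(B)$ over the level sets shows that $\rho$ is submodular. No law invariance is needed.

Next let $\gamma(Q)=\mathbb E[\phi(Z^Q)]$, where $\phi$ is convex, lower semicontinuous and superlinear, with $\phi(1)=0$. Then $\rho$ is given by an optimized certainty equivalent [19, Example 3.8], and it is submodular by Wang and Yu [22, Theorem 6]. Suppose in addition that $\phi$ is finite on $[0,b]$ for some $b>1$. For small $\varepsilon$, the measure $Q=\mathbb P[\,\cdot\mid D>\varepsilon]$ then belongs to $\mathcal Q$, and $\theta(Q)=0$ by Lemma 4.2. Thus (7), and with it Theorem 2.4, holds for all $S$ and $U$ as in Section 2. This covers relative entropy, the $\chi^2$-divergence and Average Value at Risk at any level in $(0,1)$. ◇

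**Example 3.2 (Condition (2) is restrictive)** In the Black–Scholes model with $U(x)=x^p$, $0<p<1$, Hölder's inequality gives

$$u_Q(1)=\mathbb E\big[(Z^Q)^{1/(1-p)}D^{-p/(1-p)}\big]^{1-p}.$$

There is $Q\sim\mathbb P$ with finite relative entropy $H(Q|\mathbb P)$ and $Z^Q\mathrm I_{\{D\le1\}}\notin L^{1/(1-p)}$. Every penalty in Theorem 2.7 (b) is finite at this $Q$, so (2) fails for all of them.

For a second example let $T=3$, let the filtration be generated by a one-dimensional Brownian motion $W$, and let $\Lambda\ge0$ be finite and $\mathcal F_2$-measurable. Consider

$$dS_t=dW_t+\sqrt\Lambda\,\mathrm I_{\{t>2\}}\,dt,\qquad U=\log. \tag{8}$$

This market is complete, with $D=\exp(-\sqrt\Lambda(W_3-W_2)-\Lambda/2)$. We have

$$u_Q(x)-\log x=H(Q|P^*)=\tfrac12E_Q\Big[\int_0^3\big(\eta^Q_t+\sqrt\Lambda\,\mathrm I_{\{t>2\}}\big)^2dt\Big].$$

So if $E_Q[\int_0^3(\eta^Q_t)^2dt]<\infty$, then $u_Q$ is finite if and only if $E_Q[\Lambda]<\infty$.

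Take $\Lambda=e^{W_1^2/2}/(1+W_1^2)$, and let $k=0$ on $[-\kappa,\kappa]$ and $k=\infty$ elsewhere. Then $u_{\mathbb P}$ is finite, so Theorem 2.7 (a) yields optimal strategies. But $u_Q=\infty$ for the prior with $\eta^Q\equiv\kappa$, however small $\kappa>0$ is. ◇

**Example 3.3 (One good prior is not enough)** Let $T=1$, $S=W$ in its own filtration, and $U=\log$. Let $Q_0$ have the density $Z_0=e^{W_1-1/2}$. Choose $Q_1\ll\mathbb P$ concentrated on $\{1/2<Z_0<1\}$ with $H(Q_1|\mathbb P)=\infty$. Let $\gamma$ vanish on the segment between $Q_0$ and $Q_1$ and be infinite elsewhere.

Every prior other than $Q_0$ has infinite value. Hence the hypotheses of Theorem 2.3 hold, $u=u_{Q_0}$, and $v=v_{Q_0}$ is finite. An optimal payoff would have to be optimal under $Q_0$, so it would equal $xZ_0$. But $E_{Q_1}[\log(xZ_0)]<\log x<u(x)$. There is thus no optimal strategy for any $x>0$. ◇

**Example 3.4 (Superquadratic drift penalties)** Let $k(\eta)=|\eta|^q$ with $2<q<\infty$. We construct a market of the form (8) in which (7) holds and no optimal strategy exists. Theorem 2.7 covers $q=2$ and the limiting case $q=\infty$ of bounded drifts. Within the scale $2\le q\le\infty$, condition (7) is therefore sufficient exactly at the two endpoints.

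Let $p_n:=\mathbb P[W_1>n]$, and choose $\delta_n\in(0,1)$ with $\delta_n^{q/2-1}/p_{n+1}\to0$. Put

$$B:=\Big\{\min_{t\le1}W_t\le-1\Big\},\qquad A_n:=\big\{W_{1+\delta_n}-W_1>n\sqrt{\delta_n}\big\},\qquad\Lambda:=\mathrm I_B\sum_{n\ge1}\frac{\mathrm I_{A_n}}{p_{n+1}}.$$

The Borel–Cantelli lemma shows that $\Lambda$ is finite. For $Q\in\mathcal Q$, the inequalities of Hölder and Markov give

$$Q\Big[\Big|\int_1^{1+\delta_n}\eta^Q_t\,dt\Big|>\sqrt{\delta_n}\Big]\le\delta_n^{q/2-1}\gamma(Q).$$

Under $Q$, the increments of $W^Q$ after time 1 are independent of $B$. Hence

$$Q[A_n\cap B]\ge p_{n+1}Q[B]-\delta_n^{q/2-1}\gamma(Q).$$

It follows that $E_Q[\Lambda]=\infty$ if $Q[B]>0$. So $u_Q$ is finite if and only if $Q[B]=0$.

There is a prior with $Q[B]=0$. Let $1+W$ be a Bessel process of integer dimension $m>q$ up to time 1, with no drift afterwards. On $[0,1]$ the drift is $\eta_t=(m-1)/(2(1+W_t))$. It is pathwise square integrable under the new law, which is therefore absolutely continuous with respect to $\mathbb P$. The penalty is finite for two reasons: $|z|^{-q}$ is locally integrable in $\mathbb R^m$, and the density of an $m$-dimensional Brownian motion started at a unit vector is bounded near the origin, uniformly in time. Since $AE(U)=0$, Lemma 4.3 gives (7).

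The same lemma gives $u(x)=\log x+\inf_Q(H(Q|P^*)+\gamma(Q))$. Relative entropy is nonnegative and weakly lower semicontinuous, and the level sets of $\gamma$ are weakly compact. So the infimum is attained at some $\widehat Q$, and necessarily $\widehat Q[B]=0$.

An optimal payoff $g$ would be optimal under $\widehat Q$, so $g=xZ^{\widehat Q}/D$ $\widehat Q$-a.s. This exhausts the budget and forces $g=0$ on $B$. Since $D=1$ outside $B$, we get $\mathbb E[g]\le x$. Thus $\mathcal U(g)\le\mathbb E[\log g]=-\infty$, a contradiction. ◇

**Example 3.5 (A superhedge need not be optimal)** Consider one period and three states $\omega_-,\omega_0,\omega_+$. Their $\mathbb P$-probabilities are $\frac14,\frac14,\frac12$, and the price increments are $-1,0,1$. Let $U=\log$, and let $\gamma$ vanish on the segment between $\delta_{\omega_0}$ and $\mathbb P$ and be infinite elsewhere. All hypotheses of [19, Theorem 2.6] hold, and $u=U$.

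Each prior $Q\ne\delta_{\omega_0}$ has a positive expected return, so $v_Q>V$. The only dual solution therefore has $\widehat Q=\delta_{\omega_0}$, and $I(\widehat Y_T)\mathrm I_{\{\widehat Z_T>0\}}=x\mathrm I_{\{\omega_0\}}$. Every admissible strategy with capital $x$ superhedges this claim. Yet a short position gives $\mathbb E[\log X_T]<\log x=u(x)$. So the last assertion of [19, Corollary 2.7] fails, even for the maximal dual solution. Theorem 2.9 with $R=\mathbb P$ selects the optimal position of $x/3$ shares. ◇

## 4 Proofs

Let $\mathcal D(y):=\{h\in L^0_+\mid h\le Y_T\text{ for some }Y\in\mathcal Y_{\mathbb P}(y)\}$. We use the following known facts.

- The sets $\{Z^Q\mid\gamma(Q)\le c\}$ are convex and weakly compact in $L^1$, and $\mathcal Q_e\neq\emptyset$ [19, Lemma 4.1].
- For $Q\ll\mathbb P$ we have $v_Q(y)=\inf_{h\in\mathcal D(y)}E_Q[V(h/Z^Q)]$ [19, Lemma 4.2].
- The sets $\mathcal C(x)$ and $\mathcal D(y)$ are convex and solid, and they are closed and bounded in probability. Their elements satisfy $\mathbb E[gh]\le xy$ [15, Proposition 3.1].
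- If $Q\sim\mathbb P$ and $u_Q$ is finite, then $v_Q(y)=\sup_x(u_Q(x)-xy)$ [15, Theorem 3.1]. If also $AE(U)<1$, then $v_Q$ is finite [16, Note 2].
- Every sequence in $\mathcal C(x)$ or $\mathcal D(y)$ has forward convex combinations that converge a.s. [5, Lemma A1.1].

The last fact implies the *intersection property*: a decreasing sequence of nonempty convex subsets of $\mathcal C(x)$, each closed in probability, has a common point.

For a random variable $F$ that is bounded from below, put

$$\Phi(F):=\inf_{Q\in\mathcal Q}\big(E_Q[F]+\gamma(Q)\big).$$

Then $\Phi=-\rho$ on $L^\infty$, and $\mathcal U(g)=\Phi(U(g))$ on $\mathcal C_*$. In particular $\mathcal U$ is concave on $\mathcal C_*$. By (3), its upper level sets in $\mathcal C$ are convex, and it is concave on $\mathcal C$ if $u$ is finite. The first lemma isolates the minimax argument of [19, Lemma 4.6].

**Lemma 4.1** *Let $\mathcal A$ be a nonempty family of random variables with a common constant lower bound. Suppose that each convex combination of two members is dominated by a member. Then*

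$$\sup_{F\in\mathcal A}\Phi(F)=\min_{Q\in\mathcal Q}\Big(\sup_{F\in\mathcal A}E_Q[F]+\gamma(Q)\Big).$$

*In particular, the infimum defining $\Phi(F)$ is attained, and $F_n\uparrow F$ implies $\Phi(F_n)\uparrow\Phi(F)$ if $F_1$ is bounded from below.*

**Proof:** The inequality "$\le$" is clear. We may thus assume that the left side, $s$, is finite, and also that all $F\in\mathcal A$ are nonnegative. The set $\mathcal B$ of bounded $f$ with $0\le f\le F$ for some $F\in\mathcal A$ is convex. For $f\in\mathcal B$ we have $\Phi(f)\le s$, so the infimum in $\Phi(f)$ can be restricted to the weakly compact set $\{\gamma\le s+1\}$.

On this set, $E_Q[f]+\gamma(Q)$ is affine in $f$, and convex and weakly lower semicontinuous in $Z^Q$. Fan's minimax theorem [6] gives a $Q$ with $E_Q[f]+\gamma(Q)\le s$ for all $f\in\mathcal B$. Monotone convergence extends this bound to $\mathcal A$. For the last two assertions take $\mathcal A=\{F\}$ and $\mathcal A=\{F_1,F_2,\dots\}$. □

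The first identity in the next lemma is due to Källblad [14, Lemma 1]. We include a short proof.

**Lemma 4.2** *For every $Q\ll\mathbb P$,*

$$v_Q(y)=\sup_{x>0}\big(u_Q(x)-xy\big)\qquad\text{and}\qquad\theta(Q)=\lim_{x\uparrow\infty}\frac{u_Q(x)}x.$$

*Moreover $\theta(P^*)=0$, and $Z^{Q'}\le KZ^Q$ implies $\theta(Q')\le K\theta(Q)$.*

**Proof:** Let $w$ denote the supremum. The inequality $U(g)\le V(h/Z^Q)+gh/Z^Q$ shows that $w\le v_Q(y)$.

Conversely, suppose $w<\infty$. Jensen's inequality gives $u_{P^*}=U\le u_Q$. The measures $Q_n:=(1-\frac1n)Q+\frac1nP^*$ are equivalent to $\mathbb P$ and satisfy $u_{Q_n}\le u_Q$. Hence $v_{Q_n}(y)\le w$. The function

$$G(z,h):=\sup_{x>0}\big(zU(x)-xh\big)$$

is convex and lower semicontinuous on $[0,\infty)^2$. It equals $zV(h/z)$ for $z>0$ and vanishes for $z=0$. Passing to forward convex combinations, we find probability densities $Z_n\to Z^Q$ and $h_n\to h$ in $\mathcal D(y)$, both converging a.s., with $\limsup_n\mathbb E[G(Z_n,h_n)]\le w$. For $\varepsilon>0$, apply Fatou's lemma to $G(Z_n,h_n)-Z_nU(\varepsilon)+\varepsilon h_n\ge0$. This gives $\mathbb E[G(Z^Q,h)]\le w+\varepsilon y$, and hence $v_Q(y)\le w$.

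The formula for $\theta$ now follows from the concavity of $u_Q$, and it gives $\theta(P^*)=0$. Finally, let $Z^{Q'}\le KZ^Q$. Since $U(1+g)-U(1)\ge0$, we have

$$u_{Q'}(x)\le U(1)+K\big(u_Q(x+1)-U(1)\big).$$

Divide by $x$ and let $x\uparrow\infty$. □

**Lemma 4.3** *We always have $u=\inf_{Q\in\mathcal Q}(u_Q+\gamma(Q))$ and $\lim_{x\uparrow\infty}u(x)/x=\inf_{Q\in\mathcal Q}\theta(Q)$. Condition* (7) *holds if and only if this limit is zero. This is the case if $u$ is finite and $AE(U)<1$.*

**Proof:** Lemma 4.1, applied to $\{U(g+\delta)\mid g\in\mathcal C(x)\}$, gives

$$u(x+\delta)\ge\inf_{Q\in\mathcal Q}\big(u_Q(x)+\gamma(Q)\big)\ge u(x).$$

Letting $\delta\downarrow0$ proves the first identity. For $x>1$, concavity gives $u_Q(x)\ge U(1)+(x-1)\theta(Q)$. Together with $\gamma\ge0$ and $u\le u_Q+\gamma(Q)$, this proves the second. By the definition of $\theta$, condition (7) says that $\inf_{\mathcal Q}\theta=0$.

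If $u$ is finite, then so is $u_Q$ for some $Q\in\mathcal Q$, and hence so is $u_{Q'}$ for $Q':=(Q+P^*)/2\sim\mathbb P$. If also $AE(U)<1$, then $\theta(Q)\le2\theta(Q')=0$. □

**Lemma 4.4** *Let $Q\ll\mathbb P$ with $\theta(Q)<\infty$, let $g\in\mathcal C$, and let $z_n\in\mathcal C(r)$ tend to zero in probability. Then*

$$\limsup_nE_Q[U(g+z_n)]\le E_Q[U(g)]+r\,\theta(Q).$$

*In particular, if $g_n\to g$ in probability within $\mathcal C(x)$, then $\limsup_nE_Q[U(g_n)]\le E_Q[U(g)]+x\,\theta(Q)$.*

**Proof:** By (3) we may assume $g\in\mathcal C_*$. For $y>\theta(Q)$ choose $h\in\mathcal D(y)$ such that $Y:=h/Z^Q$ satisfies $V(Y)\in L^1(Q)$. Then

$$U(g+z_n)-z_nY\le V(Y)+gY\in L^1(Q)\qquad\text{and}\qquad E_Q[z_nY]\le ry.$$

Apply Fatou's lemma and let $y\downarrow\theta(Q)$. For the last assertion take $z_n:=(g_n-g)^+$. □

**Proof of Proposition 2.6:** Lemma 4.4 gives "$\le$" in (6). For the converse we approximate the gain from rare large payoffs by concave functions, to which Lemma 4.1 applies. For $m\in\mathbb N$ and $z\in\mathcal C$ put

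$$\Delta_m(z):=U(g+m+z)-U(g+m)\ge0.$$

This is concave in $z$ and vanishes at $z=0$.

Let $Q\in\mathcal Q$ satisfy $E_Q[U(g)]<\infty$. Then $E_Q[U(g+m)]<\infty$, because $g$ is bounded away from zero. For $t\ge r$, concavity gives

$$\sup_{z\in\mathcal C(r)}E_Q[\Delta_m(z)]\ge\frac rt\sup_{z\in\mathcal C(t)}E_Q[\Delta_m(z)]\ge\frac rt\big(u_Q(t)-E_Q[U(g+m)]\big).$$

As $t\uparrow\infty$, the right side tends to $r\theta(Q)$.

Let $a$ be a real number smaller than the right side of (6). Apply Lemma 4.1 to the family $\{U(g)+\Delta_m(z)\mid z\in\mathcal C(r)\}$. By the estimate just proved, there is $\tilde z_m\in\mathcal C(r)$ with

$$\Phi\big(U(g)+\Delta_m(\tilde z_m)\big)>a.$$

Put $c_m:=U'(m)^{-1/2}$ and $z_m:=\tilde z_m\mathrm I_{\{\tilde z_m>c_m\}}\in\mathcal C(r)$. Then $c_m\to\infty$ and $P^*[z_m>0]\le r/c_m$, so $\mathbb P[z_m>0]\to0$.

On $\{\tilde z_m\le c_m\}$ we have $\Delta_m(\tilde z_m)\le U'(m)c_m=1/c_m$. On the complement, concavity gives $\Delta_m(\tilde z_m)\le U(g+z_m)-U(g)$. Hence

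$$U(g)+\Delta_m(\tilde z_m)\le U(g+z_m)+1/c_m,$$

and so $\mathcal U(g+z_m)>a-1/c_m$. □

**Lemma 4.5** *If* (R) *fails, there are $g\in\mathcal C_*$ and $a\in\mathbb R$ with*

$$\mathcal U(g)<a<\inf_{Q\in\mathcal Q}\big(E_Q[U(g)]+\gamma(Q)+\theta(Q)\big). \tag{9}$$

*Moreover, there are $z_n\in\mathcal C(1)$ such that the sets $\{z_n>0\}$ are disjoint and $\mathcal U(g+z_n)>a$ for all $n$.*

**Proof:** Condition (R) fails for some $g\in\mathcal C_*$ and $y>0$. Then $\mathcal U(g)$ is finite, and there is $\alpha>0$ such that $E_Q[U(g)]+\gamma(Q)\ge\mathcal U(g)+\alpha$ whenever $v_Q(y)<\infty$. All other priors have $\theta(Q)\ge y$. So the infimum in (9) is at least $\mathcal U(g)+\min(\alpha,y)$, and we can choose $a$.

By Proposition 2.6, after passing to a subsequence, there are $\tilde z_n\in\mathcal C(1)$ with $\mathcal U(g+\tilde z_n)>a$ and $\sum_n\mathbb P[\tilde z_n>0]<\infty$. The sets $B_j:=\bigcup_{n\ge j}\{\tilde z_n>0\}$ decrease to a null set. By Lemma 4.1,

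$$\mathcal U(g+\tilde z_n\mathrm I_{B_j^c})\uparrow\mathcal U(g+\tilde z_n)\qquad\text{as }j\uparrow\infty.$$

We can therefore choose $n_1<n_2<\cdots$ such that $z_i:=\tilde z_{n_i}\mathrm I_{B^c_{n_{i+1}}}$ satisfies $\mathcal U(g+z_i)>a$. These payoffs have disjoint supports. □

**Proof of Theorem 2.5:** (a)⇒(b). Let $g_n\to g$ in probability within $\mathcal C(x)$. If $Q\in\mathcal Q$ and $v_Q(y)<\infty$, then Lemma 4.4 gives

$$\limsup_n\mathcal U(g_n)\le E_Q[U(g)]+\gamma(Q)+xy.$$

Take the infimum over these $Q$, use (R), and let $y\downarrow0$.

(b)⇒(c). The constraint set is nonempty and convex, and it is closed by Fatou's lemma. By (b) and Lemma 4.4, the functional has closed convex upper level sets. The intersection property yields a maximizer.

(c)⇒(a). Suppose that (R) fails, and take $g$, $a$ and $z_n$ from Lemma 4.5. Choose $x>1$ and $\delta>0$ with $g\in\mathcal C(x-1)$ and $g\ge\delta$. Let $w:=1/n$ on $\{z_n>0\}$ and $w:=1$ elsewhere. Let $R$ have a density proportional to $wD$. Then $R\sim\mathbb P$, and $\theta(R)=0$ by Lemma 4.2. Put

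$$\xi:=\frac{Z^RU'(g)}{E_R[gU'(g)]},\qquad c:=a-E_R[U(g)],\qquad\mathcal K:=\{f\in\mathcal C(x)\mid\mathbb E[\xi f]\le1\}.$$

Since $U'(g)$ is bounded, $\xi$ is well defined. We have $\mathbb E[\xi g]=1$ and $\mathbb E[\xi z_n]=O(1/n)$.

The inequality $U(f)\le U(g)+U'(g)(f-g)$ is strict where $f\ne g$. Hence $E_R[U(f)]+c<a$ for all $f\in\mathcal K$ other than $g$. As $\mathcal U(g)<a$, the functional in (c) is strictly less than $a$ everywhere on $\mathcal K$.

On the other hand, let $\lambda_n:=1/(1+\mathbb E[\xi z_n])$ and $g_n:=\lambda_n(g+z_n)$. Then $g_n\in\mathcal K$ and $\lambda_n\to1$. For large $n$, $g_n$ is a convex combination of $g+z_n$ and $(g+z_n)/2$, with weights $2\lambda_n-1$ and $2-2\lambda_n$. Therefore

$$\begin{aligned}\mathcal U(g_n)&\ge(2\lambda_n-1)a+(2-2\lambda_n)U(\delta/2),\\ E_R[U(g_n)]&\ge(2\lambda_n-1)E_R[U(g)]+(2-2\lambda_n)U(\delta/2).\end{aligned}$$

So the supremum over $\mathcal K$ equals $a$ and is not attained.

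Now let the market be complete and $U(x)=x^p$. Then $u_Q(x)=x^pu_Q(1)$, so $\theta$ takes only the values $0$ and $\infty$. The right side of (6) is thus independent of $r$, and (9) yields $z_n\in\mathcal C(1/n)$ with $\mathcal U(g+z_n)>a$. This time let $Z^R$ be proportional to $Dg^{1-p}$, and define $\xi$, $c$ and $\mathcal K$ as before. Then $E_R[U(g)]<\infty$, $\xi=D/\mathbb E[Dg]$, and $\mathcal K=\mathcal C(\mathbb E[Dg])$. The payoff $g$ maximizes $E_R[U(\cdot)]$ on $\mathcal K$, so $u_R$ is finite and $\theta(R)=0$. The preceding argument applies, and $\mathcal K$ involves no additional constraint. □

**Proof of Theorem 2.4:** *Step 1: the hypotheses of Theorem 2.3.* Fix $y>0$. If $\mathbb P[A]>0$, sensitivity gives $\mathcal U(2-\mathrm I_A)<U(2)$. By (R), there is then $Q\in\mathcal Q$ with $v_Q(y)<\infty$ and $Q[A]>0$. The Halmos–Savage theorem yields priors $Q_1,Q_2,\dots$ with $v_{Q_j}(y)<\infty$ whose supports cover $\Omega$ up to a null set.

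Choose weights $\lambda_j>0$ with sum one and $\sum_j\lambda_j(\gamma(Q_j)+|v_{Q_j}(y)|)<\infty$. Put $Q_0:=\sum_j\lambda_jQ_j$. The formula for the minimal penalty gives $\gamma(Q_0)\le\sum_j\lambda_j\gamma(Q_j)$, so $Q_0\in\mathcal Q_e$. Taking suprema over $\mathcal C(x)\cap\mathcal C_*$, we also get

$$u_{Q_0}(x)\le\sum_j\lambda_jv_{Q_j}(y)+xy.$$

Thus $u_{Q_0}$ is finite, and $v_{Q_0}(y)<\infty$ by Lemma 4.2. As $y$ was arbitrary, $v$ is finite and Theorem 2.3 applies. From (4) we obtain $u'(\infty-)=0$.

*Step 2: existence.* By Theorem 2.5 (b) and the intersection property, $\mathcal U$ has a maximizer $\widehat g$ in $\mathcal C(x)$. Any $\widehat X\in\mathcal X(x)$ with $\widehat X_T\ge\widehat g$ is optimal.

By Lemma 4.1, some prior $Q$ attains the infimum in $\mathcal U(\widehat g+1)$. Hence

$$u(x+1)\ge E_Q[U(\widehat g+1)]+\gamma(Q)>E_Q[U(\widehat g)]+\gamma(Q)\ge u(x).$$

So every supergradient $y$ of $u$ at $x$ is positive. By (4) it satisfies $u(x)=v(y)+xy$, that is, $-x\in\partial v(y)$. Since $x$ is arbitrary, $v'(0+)=-\infty$.

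*Step 3: the duality relations.* We argue as in [19]. Let $x,y>0$ with $-x\in\partial v(y)$. Let $\widehat X\in\mathcal X(x)$ be optimal, and let $(\widehat Q,\widehat Y)$ be a dual solution at level $y$. Then

$$\begin{aligned}u(x)&\le E_{\widehat Q}[U(\widehat X_T)]+\gamma(\widehat Q)\\&\le E_{\widehat Q}[V(\widehat Y_T)]+\gamma(\widehat Q)+E_{\widehat Q}[\widehat X_T\widehat Y_T]\le v(y)+xy=u(x).\end{aligned}$$

Equality holds throughout. Hence $U(\widehat X_T)=V(\widehat Y_T)+\widehat X_T\widehat Y_T$ $\widehat Q$-a.s., which implies $\widehat Y_T>0$ $\widehat Q$-a.s. and (5). We also get $E_{\widehat Q}[\widehat X_T\widehat Y_T]=xy$. So the $\widehat Q$-supermartingale $\widehat X\widehat Y$ is a martingale, and $\widehat X\widehat Y\widehat Z$ is a $\mathbb P$-martingale. The saddlepoint property follows from $u_{\widehat Q}(x)+\gamma(\widehat Q)\le v(y)+xy$.

Finally, $xy=E_{\widehat Q}[\widehat Y_TI(\widehat Y_T)]$ shows that $x$ is determined by $y$. The interval $\partial v(y)\subset(-\infty,0]$ thus contains at most one negative number, so it is a singleton. Hence $v$ is continuously differentiable. For the same reason, $u$ cannot have the same supergradient at two points, so it is strictly concave. □

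**Proof of Theorem 2.7 (a):** Condition (R) implies the conclusions of Theorem 2.4, and these include (7). In view of Lemma 4.3, it remains to show that (7) implies (R).

*Case* (i). We add up payoffs with disjoint supports, as Kramkov and Schachermayer do for a single prior in [16, Lemma 1]. By truncation and Lemma 4.1,

$$\Phi(F\vee G)+\Phi(F\wedge G)\ge\Phi(F)+\Phi(G)$$

holds for all $F,G$ that are bounded from below.

Suppose that (R) fails. Take $g\in\mathcal C(x)$, $a$ and $z_n$ from Lemma 4.5, and put $\alpha:=a-\mathcal U(g)>0$ and $s_n:=z_1+\dots+z_n$. For $F=U(g+s_{n-1})$ and $G=U(g+z_n)$, disjointness gives $F\vee G=U(g+s_n)$ and $F\wedge G=U(g)$. Thus $\mathcal U(g+s_n)\ge\mathcal U(g+s_{n-1})+\alpha$. It follows that $u(x+n)\ge\mathcal U(g)+n\alpha$ for all $n$. By Lemma 4.3, this contradicts (7).

*Case* (ii). All priors have bounded drift and are therefore equivalent to $\mathbb P$. Fix $g\in\mathcal C$ with $g\ge\delta>0$, a prior $Q$ with $E_Q[U(g)]<\infty$, and $y,\varepsilon>0$. We have to find $Q'\in\mathcal Q$ with

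$$\theta(Q')<y\qquad\text{and}\qquad E_{Q'}[U(g)]+\gamma(Q')\le E_Q[U(g)]+\gamma(Q)+\varepsilon. \tag{10}$$

Given a second prior $R$, we construct a prior that is dominated by multiples of both $Q$ and $R$. The constants will not depend on $R$.

Fix $\varphi\in C^2(\mathbb R)$ with $0\le\varphi'\le1$, $\varphi=0$ on $[0,\infty)$, and $\varphi'=1$ on $(-\infty,-1]$. Then $\varphi''$ is bounded and $\varphi(s)\le\min(0,s+1)$. For $R\in\mathcal Q$ and $b>2\kappa^2T$, define

$$\beta:=\eta^R-\eta^Q,\qquad\ell_t:=\int_0^t\beta_s\,dW^Q_s-\frac12\int_0^t|\beta_s|^2ds,\qquad\alpha_t:=\varphi'(\ell_t+b).$$

Note that $|\beta|\le2\kappa$ and $e^{\ell_T}=Z^R/Z^Q$. Let $Q'$ be the measure with drift $\eta':=(1-\alpha)\eta^Q+\alpha\eta^R$. By convexity $k_t(\eta'_t)$ is finite, and hence at most $\kappa$. So $Q'\in\mathcal Q$. Itô's formula gives

$$\begin{aligned}\log\frac{Z^{Q'}}{Z^Q}&=\int_0^T\alpha_t\,d\ell_t+\frac12\int_0^T\alpha_t(1-\alpha_t)|\beta_t|^2dt\\&=\varphi(\ell_T+b)+\frac12\int_0^T\big(\alpha_t(1-\alpha_t)-\varphi''(\ell_t+b)\big)|\beta_t|^2dt.\end{aligned} \tag{11}$$

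With $C:=2\kappa^2T(1+\|\varphi''\|_\infty)$ we conclude that

$$Z^{Q'}\le e^CZ^Q\qquad\text{and}\qquad Z^{Q'}\le e^{C+b+1}Z^R. \tag{12}$$

Let $A:=\{\min_{t\le T}\ell_t\le-b\}$. Outside $A$ we have $\eta'=\eta^Q$, and $Z^{Q'}=Z^Q$ by (11). Put $F:=U(g)-U(\delta)\ge0$. The first bound in (12) gives

$$E_{Q'}[F]+\gamma(Q')\le E_Q[F]+\gamma(Q)+e^CE_Q\big[(F+\kappa T)\mathrm I_A\big]. \tag{13}$$

By Doob's inequality,

$$Q[A]\le\frac{4\kappa^2T}{(b-2\kappa^2T)^2},$$

whatever $R$ is. Since $F\in L^1(Q)$, we can fix $b$ so large that the last term in (13) is at most $\varepsilon$ for every $R\in\mathcal Q$.

Only now do we choose $R$. By (7) there is $R\in\mathcal Q$ with $e^{C+b+1}\theta(R)<y$. The second bound in (12) and Lemma 4.2 give $\theta(Q')<y$. This proves (10). □

**Proof of Theorem 2.7 (b):** Fix $Q\in\mathcal Q$ and write $\eta:=\eta^Q$. Let $A_n:=\{Z^Q\le nD\}$ and, for large $n$, $Q_n:=Q[\,\cdot\mid A_n]$. Then $\theta(Q_n)=0$ by Lemma 4.2. Since $A_n\uparrow\Omega$, we have $E_{Q_n}[U(g)]\to E_Q[U(g)]$ for every $g\in\mathcal C_*$. It remains to show that $\limsup_n\gamma(Q_n)\le\gamma(Q)$.

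Put $\beta^n:=\eta^{Q_n}-\eta$. The density process of $Q_n$ with respect to $Q$ is at most $1/Q[A_n]$. Under $Q_n$, its logarithm equals $\int\beta^n\,dW^{Q_n}+\frac12\int|\beta^n|^2dt$. Localizing and taking expectations, we obtain

$$E_{Q_n}\Big[\int_0^T|\beta^n_t|^2dt\Big]\le-2\log Q[A_n]\longrightarrow0.$$

A nonnegative convex function bounded by $\kappa(1+|\cdot|^2)$ has subgradients of at most linear growth. Hence

$$k_t(\eta+\beta)\le k_t(\eta)+C(1+|\eta|+|\beta|)|\beta|,$$

with a constant $C$ that depends only on $\kappa$. Now $E_{Q_n}[\int_0^Tk_t(\eta_t)\,dt]\le\gamma(Q)/Q[A_n]$. By the lower bound on $k$, the sequence $E_{Q_n}[\int_0^T|\eta_t|^2dt]$ is therefore bounded. The Cauchy–Schwarz inequality completes the proof. □

**Proof of Proposition 2.8:** We first claim that, for $F$ bounded from below and $m\in\mathbb R$,

$$\Phi(F)\le\Phi(F\wedge m)+\mathbb E[(F-m)^+]. \tag{14}$$

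This is Arrow's argument for the optimality of deductibles. By Lemma 4.1 we may assume that $F$ is bounded. Let $G:=F\wedge m+\mathbb E[(F-m)^+]$. Then $F-G$ is centered, and both $G$ and $F-G$ are nondecreasing functions of $F$. For concave $\phi$ with right derivative $\phi'$, it follows that

$$\mathbb E[\phi(F)-\phi(G)]\le\mathbb E[\phi'(G)(F-G)]\le0.$$

So $\Phi(F)\le\Phi(G)$, which is (14).

Suppose that (R) fails, and take $g$, $a$ and $z_n$ from Lemma 4.5. Then $z_n\to0$ a.s., and (14) gives

$$a<\Phi\big(U(g+z_n)\wedge m\big)+\mathbb E[(U(g)-m)^+]+\mathbb E[U(g+z_n)-U(g)].$$

By bounded convergence under each prior, the upper limit of the first term is at most $\mathcal U(g)$. The third term tends to zero by Lemma 4.4, because $\theta(\mathbb P)=0$. Since $U(g)\in L^1(\mathbb P)$, letting $m\uparrow\infty$ gives $a\le\mathcal U(g)$. This contradicts (9). □

**Proof of Theorem 2.9:** Write $J(g):=E_R[U(g)]$. Since $\theta(R)=0$, the functional $J$ is bounded from above and upper semicontinuous on $\mathcal C(x)$. The set $\mathcal O$ of maximizers of $\mathcal U$ in $\mathcal C(x)$ is nonempty, convex and closed.

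For $g\in\mathcal O$ we have $u(x)-\gamma(Q_0)\le E_{Q_0}[U(g)]\le u_{Q_0}(x)$. Hence $U(g)\in L^1(Q_0)\subset L^1(R)$. By the intersection property and strict concavity, $J$ has a unique maximizer $g^*$ in $\mathcal O$. Any terminal wealth $X^*_T\ge g^*$ with $X^*\in\mathcal X(x)$ is also such a maximizer, so $g^*=X^*_T$.

Clearly $\rho_\varepsilon$ satisfies Assumption 2.1. It is represented by the penalty

$$\gamma_\varepsilon\big((1-\varepsilon)Q+\varepsilon R\big):=(1-\varepsilon)\gamma(Q),$$

with $\gamma_\varepsilon:=\infty$ on all other measures. This penalty is convex and weakly lower semicontinuous, so it is the minimal one. All its priors are equivalent to $\mathbb P$. The associated robust utility is $(1-\varepsilon)\mathcal U+\varepsilon J$, first on $\mathcal C_*$ and then, by (3), on $\mathcal C$. It is upper semicontinuous, so $\rho_\varepsilon$ satisfies (R) by Theorem 2.5. By Theorem 2.4, $g_\varepsilon:=I(Y^\varepsilon_T)$ maximizes it on $\mathcal C(x)$.

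Comparing $g_\varepsilon$ with $g^*$, and using $\mathcal U(g_\varepsilon)\le u(x)$ and $J(g_\varepsilon)\le u_R(x)$, we obtain

$$J(g_\varepsilon)\ge J(g^*)\qquad\text{and}\qquad\mathcal U(g_\varepsilon)\ge u(x)-\frac\varepsilon{1-\varepsilon}\big(u_R(x)-J(g^*)\big). \tag{15}$$

Suppose that $g_\varepsilon$ does not converge to $g^*$ in probability. Since $\mathcal C(x)$ is bounded in probability, there are $M>0$ and $\varepsilon_n\downarrow0$ such that the events

$$\big\{g_{\varepsilon_n}\le M,\ g^*\le M,\ |g_{\varepsilon_n}-g^*|\ge1/M\big\}$$

have $R$-probability at least $1/M$. Put $f_n:=(g_{\varepsilon_n}+g^*)/2$. By strict concavity, $U(f_n)-\frac12\big(U(g_{\varepsilon_n})+U(g^*)\big)$ is bounded from below on these events by a positive constant. With (15) we get $J(f_n)\ge J(g^*)+\alpha$ for some $\alpha>0$, and $\mathcal U(f_n)\to u(x)$. The sets

$$\big\{f\in\mathcal C(x)\;\big|\;J(f)\ge J(g^*)+\alpha,\ \mathcal U(f)\ge u(x)-1/j\big\},\qquad j\in\mathbb N,$$

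are therefore nonempty, convex and closed. A common point of these sets lies in $\mathcal O$ and contradicts the choice of $g^*$. □
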